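# A Strongly Convergent Proximal-Type Method with Infeasible Iterates for the Generalized Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Mastroeni, and Yao (2007) proved a strong convergence theorem for a hybrid proximal method that uses outer approximations of the feasible set $\Omega$, for a maximal monotone operator $T$ in a uniformly convex and uniformly smooth Banach space. They assume $D(T)\subset\Omega$, which makes the constraint redundant. We remove this assumption by adding one scalar variable to their algorithm. Suppose that the problem is solvable, and that either $T+N_\Omega$ is maximal monotone or $T$ is para- and pseudomonotone. If the distance from the proximal points to $\Omega$ is at most an unknown multiple of a known residual with lower limit zero, the iterates converge strongly to the generalized projection of the starting point onto the solution set. In dimension at least two, no method can succeed on all problems from prescribed outer approximations alone, and we characterize the families of approximation rates that admit a convergent method. For a convex inequality constraint with a local error bound, under boundedness and interiority conditions and with slowly varying proximal parameters, we obtain a cutting-plane method without inner loops. It converges on all such problems exactly when the number of stored half-spaces is unbounded. For convex minimization, two stored half-spaces suffice.

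## 1. Introduction

Throughout, $E$ is a real uniformly convex and uniformly smooth Banach space, with dual $E^*$ and normalized duality mapping $J$. The operator $T:E\to2^{E^*}$ is maximal monotone, and $\Omega\subset E$ is nonempty, closed, and convex. The generalized variational inequality GVI$(T,\Omega)$ asks for

$$x^*\in\Omega,\quad u^*\in Tx^*\quad\text{with}\quad\langle u^*,z-x^*\rangle\ge0\quad\forall z\in\Omega. \tag{1.1}$$

Let $S^*$ be the set of solutions $x^*$. We study methods that replace $\Omega$ by simpler closed convex sets $\Omega_n\supset\Omega$.

Burachik, Lopes, and Svaiter [1] solve (1.1) approximately on each $\Omega_n$. For para- and pseudomonotone $T$, they show that the weak accumulation points are solutions, provided that the sequence is *asymptotically feasible* (AF), that is, these points lie in $\Omega$. Strong convergence of proximal methods can be forced by the projection scheme of Haugazeau [2], as was shown by Solodov and Svaiter [3] in Hilbert spaces and by Kamimura and Takahashi [4] in the present setting. Ceng, Mastroeni, and Yao [5] combined the two approaches as follows, where $Q_C$ is the generalized projection of Section 2.

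*Algorithm 1.1* (CMY). Given $x_n$, find $y_n$ and $v_n\in Ty_n$ with

$$\Big\langle v_n+\frac1{r_n}\big((J+A)y_n-(J+A)x_n+e_n\big),\,y-y_n\Big\rangle\ge-\varepsilon_n\quad\forall y\in\Omega_n,$$

and put $x_{n+1}=Q_{C_n}x_0$, where

$$C_n=\{z\in\Omega_n:\ \langle v_n,z-y_n\rangle\le0,\ \langle Jx_0-Jx_n,z-x_n\rangle\le0\}.$$

Here and in the rest of the paper, $A:E\to E^*$ is monotone and uniformly continuous on bounded sets, and

$$0<\inf r_n\le\sup r_n<\infty,\qquad\|e_n\|\to0,\qquad0\le\varepsilon_n\to0. \tag{1.2}$$

The main result of [5], Theorem 3.5, assumes that $S^*\neq\varnothing$, that $D(T)\subset\Omega$, and that $T$ is para- and pseudomonotone. It also requires a range condition, that $\{x_n\}$ be AF, and that $\{x_n-y_n\}$ be bounded. It concludes that $\{x_n\}$ and $\{y_n\}$ either tend to infinity in norm or converge strongly to $Q_{S^*}x_0$.

The hypothesis $D(T)\subset\Omega$ is very restrictive. If $N_\Omega$ denotes the normal cone operator, it makes $T+N_\Omega$ a monotone extension of $T$. Hence $T+N_\Omega=T$ and $S^*=T^{-1}0$, so the constraint plays no role.

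The hypothesis cannot simply be deleted. Take $E=\mathbb R$, $T\equiv1$, $\Omega=\Omega_0=[0,\infty)$, $\Omega_n=[-1/n,\infty)$, $x_0=0$, $A=0$, $r_n=1$, and no errors. Then $x_1=0$, $x_2=-1$, and $C_2=\varnothing$. The cut made at the infeasible point $y_1=-1$ has removed the solution.

Other extensions of Haugazeau's scheme, to Bregman distances [6, 7] and to inexact warped resolvents [8], also use cuts that contain the solution set. Several methods avoid projections onto $\Omega$ in Hilbert spaces. Gibali, Reich, and Zalas [9] obtain strong convergence for Lipschitz, strongly monotone operators. Bello Cruz and Díaz Millán [10] treat monotone operators with an inner feasibility loop and obtain weak convergence of averages. The closest result known to us is that of Díaz Millán [11], who obtains strong convergence to the nearest solution for set-valued maximal monotone operators in Hilbert spaces, using cuts made at feasible points. Strong convergence on perturbed sets is also available through regularization, when a vanishing regularization parameter is coupled to the size of the perturbations [12, 13].

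Our algorithm makes cuts at infeasible points. It keeps the subproblem of Algorithm 1.1 and the conditions (1.2), and relaxes the cut by a variable multiple of a residual $\eta_n$. For $\eta_n\equiv0$ it is Algorithm 1.1. Assuming $S^*\ne\varnothing$, we prove the following.

1. Let $T+N_\Omega$ be maximal monotone, or let $T$ be para- and pseudomonotone. If the subproblems are solved, $\operatorname{dist}(y_n,\Omega)\le c\eta_n$ for some unknown $c$, and $\liminf\eta_n=0$, then $x_n\to Q_{S^*}x_0$ strongly (Theorem 3.4). This contains [5, Theorems 3.5 and 3.6].
2. If $T+N_\Omega$ is maximal monotone and the residual is a continuous function of $y_n$ vanishing on $\Omega$, a variant with pauses needs only asymptotic feasibility of $\{y_n\}$ in place of $\liminf\eta_n=0$ (Theorem 3.6).
3. If $\dim E\ge2$ and only the sets $\Omega_n$ are seen, a family of approximation rates admits a convergent method if and only if one null sequence dominates each of them up to a constant (Theorem 3.8, under an interiority condition).
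4. Let $\Omega=\{g\le0\}$, where $g$ is convex, bounded on bounded sets, and has a local error bound. Under the same interiority condition, and if $r_{n+1}-r_n\to0$, one new cutting plane per iteration gives strong convergence whenever the memory is unbounded. No feasibility assumption on the iterates is needed. Every bounded memory fails on some problem, although two half-spaces suffice for subdifferentials when $A=0$ (Theorems 4.2 and 4.3).

Several ingredients are borrowed. The basic projection estimates follow [3, 4], and the treatment of a nonmonotone merit sequence adapts an idea of Maingé [14]. Lemma 2.4 is due to James [15]. Theorem 3.8 is in the spirit of Bakushinskii's theorem on regularization without a noise level [16]. Cutting planes go back to Kelley [17], and null steps and aggregation are familiar from bundle methods [18].

We write $D(T)$ for the domain of $T$, $\to$ and $\rightharpoonup$ for strong and weak convergence, and $t_+=\max\{t,0\}$. Note that $S^*=(T+N_\Omega)^{-1}0$.

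## 2. Preliminaries

Put $\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2$. Then

$$\phi(z,x)=\phi(z,y)+\phi(y,x)+2\langle Jy-Jx,z-y\rangle, \tag{2.1}$$

$$\phi(x,y)\ge(\|x\|-\|y\|)^2,\qquad\phi(x,y)+\phi(y,x)=2\langle Jx-Jy,x-y\rangle. \tag{2.2}$$

The mappings $J$ and $K:=J+A$ are uniformly continuous, and hence bounded, on bounded sets.

**Proposition 2.1** (see [4]).

(a) *If $\phi(a_n,b_n)\to0$ and one of the sequences $\{a_n\},\{b_n\}\subset E$ is bounded, then $a_n-b_n\to0$.*

(b) *Let $C$ be a nonempty closed convex subset of a reflexive, strictly convex, smooth space. Then $\phi(\cdot,x)$ has a unique minimizer $Q_Cx$ on $C$, and $\langle Jx-JQ_Cx,z-Q_Cx\rangle\le0$ for all $z\in C$.*

By (a) and (2.2), for all $M,t>0$ there is a number $\sigma_M(t)>0$ such that

$$\|a\|,\|b\|\le M,\ \ \|a-b\|\ge t\ \Longrightarrow\ \min\{\phi(a,b),\langle Ja-Jb,a-b\rangle\}\ge\sigma_M(t). \tag{2.3}$$

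We also use (b) in $E\times\mathbb R$ with the norm $(\|z\|^2+\lambda^2)^{1/2}$. There the duality mapping is $(z,\lambda)\mapsto(Jz,\lambda)$, and $Q_C(x,\mu)$ minimizes $\phi(z,x)+(\lambda-\mu)^2$ over $(z,\lambda)\in C$.

**Proposition 2.2** (see [19]). *Let $T_1,T_2:E\to2^{E^*}$ be maximal monotone. Then $J+T_1$ is surjective. If $D(T_1)\cap\operatorname{int}D(T_2)\neq\varnothing$, then $T_1+T_2$ is maximal monotone.*

Normal cone operators of nonempty closed convex sets are maximal monotone, and so is the continuous monotone mapping $A$.

The operator $T$ is *paramonotone* if $u\in Tx$, $v\in Ty$, and $\langle u-v,x-y\rangle=0$ imply $u\in Ty$ and $v\in Tx$. It is *pseudomonotone* if $D(T)$ is closed and convex and the following holds: whenever $v_i\in Ty_i$, $y_i\rightharpoonup\bar y$, and $\limsup\langle v_i,y_i-\bar y\rangle\le0$, each $w\in D(T)$ admits $u\in T\bar y$ with $\langle u,\bar y-w\rangle\le\liminf\langle v_i,y_i-w\rangle$.

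We keep the labels of [5] for three hypotheses and add a fourth:

- $(\mathrm H_1)$ $D(T)\cap\operatorname{int}\Omega\ne\varnothing$ or $\operatorname{int}D(T)\cap\Omega\neq\varnothing$;
- $(\mathrm H_2)$ $T$ is paramonotone and pseudomonotone;
- $(\mathrm H_3)$ $S^*\ne\varnothing$;
- $(\mathrm M)$ $T+N_\Omega$ is maximal monotone.

Each of the conditions $(\mathrm H_1)$ and $D(T)\subset\Omega$ implies $(\mathrm M)$. The next lemma is standard; its second case is the argument of [1].

**Lemma 2.3.** *Assume $(\mathrm H_3)$ and either $(\mathrm M)$ or $(\mathrm H_2)$. Then $S^*$ is closed and convex. If $v_i\in Ty_i$, $y_i\rightharpoonup\bar y\in\Omega$, and $\limsup\langle v_i,y_i-z\rangle\le0$ for every $z\in\Omega$, then $\bar y\in S^*$.*

*Proof.* Under $(\mathrm M)$, the set $S^*$ is the zero set of a maximal monotone operator, so it is closed and convex. For $z\in\Omega$, $u\in Tz$, and $\nu\in N_\Omega(z)$,

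$$\langle u+\nu,\bar y-z\rangle\le\lim\langle u,y_i-z\rangle\le\limsup\langle v_i,y_i-z\rangle\le0.$$

Maximality gives $0\in(T+N_\Omega)\bar y$.

Under $(\mathrm H_2)$, fix a pair $(\bar x,\bar u)$ satisfying (1.1). Suppose that $x\in\Omega$, $u\in Tx$, and $\langle u,x-\bar x\rangle\le0$. Then $0\le\langle\bar u,x-\bar x\rangle\le\langle u,x-\bar x\rangle\le0$, so paramonotonicity places $x$ in

$$Z=\{x\in\Omega\cap T^{-1}\bar u:\ \langle\bar u,x-\bar x\rangle=0\}.$$

In particular $S^*\subset Z$. Clearly $Z\subset S^*$, and $Z$ is closed and convex. Finally, pseudomonotonicity gives $u\in T\bar y$ with $\langle u,\bar y-\bar x\rangle\le\liminf\langle v_i,y_i-\bar x\rangle\le0$. Hence $\bar y\in Z$. □

**Lemma 2.4** (see [15]). *For $M,t>0$ there is an integer $N\ge2$ such that no points $a_1,\dots,a_N\in E$ of norm at most $M$ satisfy*

$$\operatorname{dist}\big(\operatorname{co}\{a_1,\dots,a_{j-1}\},\operatorname{co}\{a_j,\dots,a_N\}\big)\ge t\quad\text{for all }2\le j\le N.$$

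*Proof.* We may assume $t\le2M$. Let $\gamma=\frac t2\delta_E(t/M)>0$, where $\delta_E$ is the modulus of convexity. If $\|a-b\|\ge t$ and $R=\max\{\|a\|,\|b\|\}\le M$, then $R\ge t/2$, and therefore

$$\|(a+b)/2\|\le R\big(1-\delta_E(t/M)\big)\le R-\gamma.$$

Take $N=2^d$ with $d\gamma>M$, and suppose that such points exist. The averages over the two halves of a dyadic block of indices are at least $t$ apart. By induction, the average over a dyadic block of length $2^l$ has norm at most $M-l\gamma$. This is impossible for $l=d$. □

## 3. Relaxed proximal-type method and its convergence

*Algorithm 3.1.* Take $x_0\in E$ and $\lambda_0=\mu_0=1$. For $n=0,1,2,\dots$, do the following.

*Step 1.* Take a closed convex set $\Omega_n\supset\Omega$, which may depend on the earlier iterations. Find $y_n\in\Omega_n$ and $v_n\in Ty_n$ such that

$$\langle F_n,y-y_n\rangle\ge-\varepsilon_n\quad\forall y\in\Omega_n,\qquad\text{where }F_n:=v_n+\frac1{r_n}(Ky_n-Kx_n+e_n). \tag{3.1}$$

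*Step 2.* Take a residual $\eta_n\ge0$. Call $n$ *accurate* if $\mu_n^2\eta_n\le1$. Put $\mu_{n+1}=(\mu_n^2+1)^{1/2}$ if $n$ is accurate, and $\mu_{n+1}=\mu_n$ otherwise.

*Step 3.* Put

$$\begin{aligned}
H_n&=\{(z,\lambda)\in\Omega_n\times\mathbb R:\ \langle v_n,z-y_n\rangle\le\lambda\eta_n\},\\
W_n&=\{(z,\lambda)\in E\times\mathbb R:\ \langle Jx_0-Jx_n,z-x_n\rangle+(\mu_n-\lambda_n)(\lambda-\lambda_n)\le0\},\\
(x_{n+1},\lambda_{n+1})&=Q_{H_n\cap W_n}(x_0,\mu_{n+1}).
\end{aligned}\tag{3.2}$$

If $n$ is not accurate, one may instead *pause*, that is, put $(x_{n+1},\lambda_{n+1})=(x_n,\lambda_n)$.

The variable $\lambda$ acts as a penalty parameter: the desired solution will survive every cut once $\lambda$ is large. Raising the anchor $\mu_n$ eventually makes such values of $\lambda$ cost nothing in the projection, so they do not bias the limit.

*Remark 3.2.* If $(\mathrm H_1)$ holds or $D(T)\subset\Omega$, then $T+N_{\Omega_n}$ is maximal monotone. By Proposition 2.2, $K+r_n(T+N_{\Omega_n})$ is then surjective, so Step 1 can be carried out, even with $\varepsilon_n=0$. In other cases we assume that Step 1 is carried out at each iteration.

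If $\eta_n\equiv0$, induction gives $\lambda_n=\mu_n$, and (3.2) is the projection step of Algorithm 1.1. Unlike [5], we do not require $\Omega_0=\Omega$.

Under the hypotheses of Lemma 2.3, put $x^*=Q_{S^*}x_0$ and fix $u^*\in Tx^*$ satisfying (1.1). We impose two conditions on the residuals:

- $(\mathrm R_1)$ there is $C\ge0$ such that $\langle u^*,x^*-y_n\rangle\le C\eta_n$ for every generated $y_n$;
- $(\mathrm R_2)$ if $\eta_{n_i}\to0$ and $y_{n_i}\rightharpoonup\bar y$ along a subsequence, then $\bar y\in\Omega$.

By (1.1),

$$\langle u^*,x^*-y\rangle\le\|u^*\|\operatorname{dist}(y,\Omega)\quad\forall y\in E. \tag{3.3}$$

Thus both conditions hold if $\operatorname{dist}(y_n,\Omega)\le c\eta_n$ for some constant $c$. The algorithm uses neither $c$ nor $C$. Write

$$f_n=\phi(x_n,x_0)+(\lambda_n-\mu_n)^2,\qquad f^*=\phi(x^*,x_0).$$

**Proposition 3.3.** *Assume $(\mathrm H_3)$, $(\mathrm R_1)$, and either $(\mathrm M)$ or $(\mathrm H_2)$. Then Step 3 is well defined, and $\{f_n\}$, $\{x_n\}$, $\{y_n\}$, and $\{\lambda_n-\mu_n\}$ are bounded. For some constant $c_1$ and all $n$,*

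$$\phi(x^*,x_n)+f_n\le f^*+(C-\mu_n)_+^2, \tag{3.4}$$

$$\phi(x_{n+1},x_n)\le f_{n+1}-f_n+c_1(\mu_{n+1}-\mu_n). \tag{3.5}$$

*Moreover, for $p\in\Omega$ and $u\in Tp$,*

$$\langle Jy_n-Jp,y_n-p\rangle\le\langle Kx_n-Kp-e_n-r_nu,\,y_n-p\rangle+r_n\varepsilon_n. \tag{3.6}$$

*Proof.* Let $\Gamma=\{x^*\}\times[C,\infty)$. Monotonicity and $(\mathrm R_1)$ give

$$\langle v_n,x^*-y_n\rangle\le\langle u^*,x^*-y_n\rangle\le C\eta_n,$$

so $\Gamma\subset H_n$. Also $\Gamma\subset W_0=E\times\mathbb R$. If $\Gamma\subset W_n$, then the projection in (3.2) exists, and $H_n\cap W_n\subset W_{n+1}$ by Proposition 2.1(b). After a pause, $W_{n+1}=W_n$. Hence $\Gamma\subset H_n\cap W_n$ for all $n$.

By (2.1), applied in $E\times\mathbb R$, every $(z,\lambda)\in W_n$ satisfies

$$\phi(z,x_n)+(\lambda-\lambda_n)^2+f_n\le\phi(z,x_0)+(\lambda-\mu_n)^2. \tag{3.7}$$

The choice $(z,\lambda)=(x^*,\max\{C,\mu_n\})$ gives (3.4). Consequently $\{f_n\}$, $\{x_n\}$, and $\{\lambda_n-\mu_n\}$ are bounded.

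The point $(x_{n+1},\lambda_{n+1})$ lies in $W_n$, also after a pause. With $\Delta_n=\mu_{n+1}-\mu_n\in[0,1]$, inequality (3.7) yields

$$\phi(x_{n+1},x_n)+f_n\le f_{n+1}+2(\lambda_{n+1}-\mu_{n+1})\Delta_n+\Delta_n^2.$$

This proves (3.5) with $c_1=1+2\sup_n|\lambda_n-\mu_n|$.

To obtain (3.6), take $y=p$ in (3.1) and use the monotonicity of $T$ and $A$. For $(p,u)=(x^*,u^*)$, the left side of (3.6) is at least $(\|y_n\|-\|x^*\|)^2$, and the right side is $O(1+\|y_n\|)$. Hence $\{y_n\}$ is bounded. □

The following is our main result.

**Theorem 3.4.** *Assume $(\mathrm H_3)$ and either $(\mathrm M)$ or $(\mathrm H_2)$. Let Algorithm 3.1 be run, with or without pauses, with residuals satisfying $(\mathrm R_1)$, $(\mathrm R_2)$, and $\liminf\eta_n=0$. Then the whole sequence $\{x_n\}$ converges strongly to $Q_{S^*}x_0$. Every AF subsequence of $\{y_n\}$, in particular the one with accurate indices, converges strongly to the same point.*

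*Proof.* If only finitely many indices were accurate, then $\mu_n$ would eventually equal a constant $\mu$, and $\eta_n>\mu^{-2}$ for large $n$. So infinitely many indices are accurate. It follows that $\mu_n\to\infty$, that $\mu_{n+1}-\mu_n\le1/(2\mu_n)\to0$, and that $\eta_n\to0$ along the accurate indices.

We first claim that, for every infinite set $I$ of accurate indices,

$$\limsup_{n\in I}(f_{n+1}-f_n)\le0\quad\Longrightarrow\quad\liminf_{n\in I}f_{n+1}\ge f^*. \tag{3.8}$$

In proving the claim, all limits are taken along $I$. By (3.5) and Proposition 2.1(a), $x_{n+1}-x_n\to0$. There is no pause at an accurate index, so $(x_{n+1},\lambda_{n+1})\in H_n$. Taking $y=x_{n+1}$ in (3.1) and using the monotonicity of $A$, we get

$$\langle Jy_n-Jx_{n+1},y_n-x_{n+1}\rangle\le\langle Kx_n-Kx_{n+1}-e_n,\,y_n-x_{n+1}\rangle+r_n(\varepsilon_n+\lambda_{n+1}\eta_n).$$

Here

$$|\lambda_{n+1}|\eta_n\le\frac{\mu_n+1+|\lambda_{n+1}-\mu_{n+1}|}{\mu_n^2}\to0,$$

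so the right side tends to zero. By (2.3), $y_n-x_{n+1}\to0$. Therefore $y_n-x_n\to0$ and $F_n-v_n\to0$. Now (3.1) gives

$$\limsup_{n\in I}\langle v_n,y_n-z\rangle\le0\quad\forall z\in\Omega.$$

By $(\mathrm R_2)$ and Lemma 2.3, every weak accumulation point of $\{y_n\}_{n\in I}$, and hence of $\{x_{n+1}\}_{n\in I}$, lies in $S^*$. These sequences are bounded, and $\phi(\cdot,x_0)$ is weakly lower semicontinuous with minimum $f^*$ on $S^*$. Thus $\liminf_{n\in I}\phi(x_{n+1},x_0)\ge f^*$, which proves (3.8).

Next we show that $\liminf f_n\ge f^*$ along the whole sequence. Let $I_0=\{n:f_{n+1}<f_n\}$. By (3.5), every $n\in I_0$ has $\mu_{n+1}>\mu_n$ and so is accurate.

*Case 1: $I_0$ is finite.* Then $\{f_n\}$ is eventually nondecreasing and bounded, so it converges. Applying (3.8) to the set of all accurate indices gives $\lim f_n\ge f^*$.

*Case 2: $I_0$ is infinite.* For large $m$, let $n(m)$ be the largest element of $I_0$ smaller than $m$. Then $f_m\ge f_{n(m)+1}$ and $n(m)\to\infty$. Applying (3.8) to $I_0$ gives $\liminf f_m\ge f^*$.

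For large $n$ we have $\mu_n\ge C$, and (3.4) becomes $\phi(x^*,x_n)\le f^*-f_n$. Hence $\phi(x^*,x_n)\to0$ and $x_n\to x^*$.

Finally, (3.6) now gives

$$\langle Jy_n-Jx^*,y_n-x^*\rangle\le r_n\langle u^*,x^*-y_n\rangle+o(1).$$

Along an AF subsequence, the upper limit of the right side is at most zero by (1.1). By (2.3), this subsequence converges strongly to $x^*$. The subsequence with accurate indices is AF by $(\mathrm R_2)$. □

*Remark 3.5.* If $D(T)\subset\Omega$, then $(\mathrm M)$ holds and $y_n\in\Omega$, so we may take $\eta_n\equiv0$. Under $(\mathrm H_3)$, both sequences of Algorithm 1.1 therefore converge strongly to $Q_{S^*}x_0$. This recovers [5, Theorems 3.5 and 3.6] without $(\mathrm H_2)$, the range condition, or the assumptions on the orbit. The divergent alternative in [5, Theorem 3.5] never occurs.

With pauses, asymptotic feasibility can replace the condition $\liminf\eta_n=0$. Note that $\{y_n\}$ is AF whenever the sets $\Omega_n$ decrease and have intersection $\Omega$, however slowly they do so.

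**Theorem 3.6.** *Assume $(\mathrm M)$, $(\mathrm H_3)$, and $(\mathrm R_1)$. Let $\eta_n=\eta(y_n)$, where $\eta:E\to[0,\infty)$ is continuous and vanishes on $\Omega$. Suppose that Algorithm 3.1 pauses at every index that is not accurate. If $\{y_n\}$ is AF, then $\{x_n\}$ and $\{y_n\}$ converge strongly to $Q_{S^*}x_0$.*

*Proof.* Asymptotic feasibility implies $(\mathrm R_2)$, so it suffices to prove $\liminf\eta_n=0$. Suppose that this fails. Then only finitely many indices are accurate, and $x_n$ is eventually equal to some $\bar x$.

Pass to a subsequence along which $y_n\rightharpoonup\bar y\in\Omega$ and $r_n\to r>0$. By $(\mathrm M)$ and Proposition 2.2, there are $p\in\Omega$ and $u\in Tp$ with $K\bar x-Kp-ru\in N_\Omega(p)$. Along the subsequence, the right side of (3.6) tends to

$$\langle K\bar x-Kp-ru,\bar y-p\rangle\le0.$$

By (2.3), $y_n\to p$ along this subsequence. Thus $\eta_n\to\eta(p)=0$ along it, a contradiction. □

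A residual gives information about $\Omega$ beyond the sets $\Omega_n$. We now determine when a prescribed sequence $\{\Omega_n\}$ is enough.

*Definition 3.7.* A *method* is any rule that produces a point $x_n\in E$ from $T,x_0,\Omega_0,\dots,\Omega_n$. No continuity or computability is required.

Let $\mathcal H$ be a nonempty family of positive nonincreasing null sequences. The data $(T,\Omega,\{\Omega_n\},x_0)$, with closed convex $\Omega_n\supset\Omega$, are *of class $\mathcal H$* if $(\mathrm H_1)$ and $(\mathrm H_3)$ hold and, for some $h\in\mathcal H$ and $c>0$,

$$\operatorname{dist}(y,\Omega)\le ch_n\quad\forall y\in\Omega_n,\ \forall n.$$

**Theorem 3.8.** *If $\dim E\ge2$, the following statements are equivalent.*

(a) *There is a positive null sequence $\{\eta_n\}$ such that $h_n=O(\eta_n)$ for every $h\in\mathcal H$.*

(b) *For some fixed sequence $\{\eta_n\}$, Algorithm 3.1 converges strongly to $Q_{S^*}x_0$ for all data of class $\mathcal H$.*

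(c) *Some method converges weakly to a point of $S^*$ for all data of class $\mathcal H$.*

*Proof.* Under (a), $\operatorname{dist}(y_n,\Omega)\le c'\eta_n$ for some $c'$, so Theorem 3.4 gives (b). Clearly (b) implies (c).

Assume (c), and fix $x_0=0$. Choose linearly independent unit vectors $a,b$ and functionals $a^*,b^*\in E^*$ with $\langle a^*,sa+tb\rangle=s$ and $\langle b^*,sa+tb\rangle=t$. Let $T\equiv b^*$. For $j\ge1$, put

$$\begin{aligned}
P&=\{sa+tb:\ 0\le s\le1,\ 0\le t\le1\},\\
P_j^+&=\{sa+tb:\ 0\le s\le1,\ -2^{-j}(1+s)\le t\le1\},\\
P_j^-&=\{sa+tb:\ 0\le s\le1,\ -2^{-j}(2-s)\le t\le1\}.
\end{aligned}$$

Then $P\subset P_{j+1}^\pm\subset P_j^+\cap P_j^-$, and every point of $P_j^\pm$ lies within $2^{1-j}$ of $P$. On each of these sets, (1.1) is the problem of minimizing $t$. Its unique solution has $s=1$ on $P_j^+$ and $s=0$ on $P_j^-$.

Call $\{\Omega_n\}$ a *$j$-sequence* if it is decreasing, its terms are among the sets $P_i^\pm$ with $i\le j$, and it is constantly $P_j^+$ or constantly $P_j^-$ for $n\ge j$. With $\Omega$ equal to its final set, a $j$-sequence gives data of class $\mathcal H$. There are finitely many $j$-sequences for each $j$. By (c), we can therefore choose strictly increasing integers $N_j\ge j$ such that, for every $j$-sequence,

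$$\langle a^*,x_{N_j}\rangle>\tfrac23\ \text{ if its final set is }P_j^+,\qquad\langle a^*,x_{N_j}\rangle<\tfrac13\ \text{ if its final set is }P_j^-. \tag{3.9}$$

Put $\eta_n=1$ for $n<N_1$, and $\eta_n=2^{-j}$ for $N_j\le n<N_{j+1}$. Suppose that some $h\in\mathcal H$ is not $O(\eta_n)$. Since $h$ is nonincreasing, $h_{N_j}>2^{-j}$ for infinitely many $j$. Select such indices $j_1<j_2<\cdots$ with $j_{k+1}>N_{j_k}$. With the convention $N_{j_0}=-1$, define

$$\Omega_n=\begin{cases}P_{j_k}^+,&k\text{ even},\\P_{j_k}^-,&k\text{ odd},\end{cases}\qquad N_{j_{k-1}}<n\le N_{j_k}.$$

For these $n$ we have $2^{1-j_k}\le2h_{N_{j_k}}\le2h_n$. Hence these sets, with $\Omega=P$, give data of class $\mathcal H$.

Up to time $N_{j_k}$ they coincide with a $j_k$-sequence. By (3.9), the numbers $\langle a^*,x_{N_{j_k}}\rangle$ are alternately below $1/3$ and above $2/3$. This contradicts weak convergence, so (a) holds. □

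*Remark 3.9.* The family of all power rates $(n+1)^{-\alpha}$, $\alpha>0$, satisfies (a) with $\eta_n=1/\log(n+2)$. The family of all positive nonincreasing null sequences does not, as $h_n=\sup_{k\ge n}\sqrt{\eta_k}$ shows.

The operator used in the proof also satisfies $(\mathrm H_2)$. Thus, for $\dim E\ge2$, hypotheses $(\mathrm H_1)$–$(\mathrm H_3)$ together with Hausdorff convergence of decreasing sets $\Omega_n$ to $\Omega$ are not sufficient for any method.

## 4. Application

We now let the algorithm construct its own outer approximations. Let

$$\Omega=\{z\in E:g(z)\le0\},$$

where $g:E\to\mathbb R$ is convex and bounded on bounded sets, and hence continuous. For example, $g$ may be the supremum of infinitely many constraints. Assume $(\mathrm H_1)$ and $(\mathrm H_3)$.

Fix a continuous, strictly increasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. We assume a local error bound at $x^*=Q_{S^*}x_0$: for some $c,\rho>0$, which need not be known,

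$$\operatorname{dist}(y,\Omega)\le c\,\psi(g(y)_+)\quad\text{whenever }\|y-x^*\|\le\rho. \tag{4.1}$$

If $g(w)<0$ for some $w$, then (4.1) holds with $\psi(t)=t$ (see [20]). Indeed, when $g(y)>0$, the point $y+s(w-y)$ with $s=g(y)/(g(y)-g(w))$ is feasible. The point $w$ need not be known. Also, if (4.1) holds with $t^\theta$ in place of $\psi(t)$ for some unknown $\theta>0$, then it holds with $\psi(t)=1/\log(e+1/t)$. Condition (4.1) does not require $\Omega$ to have interior points.

We use the residual

$$\eta_n=(1+\|y_n\|)\,\psi(g(y_n)_+). \tag{4.2}$$

**Lemma 4.1.** *Under (4.1), the residuals (4.2) satisfy $(\mathrm R_1)$ and $(\mathrm R_2)$.*

*Proof.* For $y\in E$, let $s=1/\max\{1,\|y-x^*\|/\rho\}$ and $y'=x^*+s(y-x^*)$. Then $\|y'-x^*\|\le\rho$, and $g(y')_+\le g(y)_+$ by convexity. By (3.3) and (4.1),

$$\langle u^*,x^*-y\rangle=s^{-1}\langle u^*,x^*-y'\rangle\le s^{-1}c\,\|u^*\|\,\psi(g(y)_+).$$

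Since $s^{-1}\le c'(1+\|y\|)$ for a constant $c'$, condition $(\mathrm R_1)$ follows. If $\eta_{n_i}\to0$, then $g(y_{n_i})_+\to0$, and $(\mathrm R_2)$ follows from the weak lower semicontinuity of $g$. □

In particular, (4.2) is an admissible residual in Theorem 3.6.

If $g(y_n)>0$, choose a continuous affine function $\ell_n\le g$ with $\ell_n(y_n)\ge g(y_n)/2$, and put $L_n=\{\ell_n\le0\}$. A subgradient linearization of $g$ at $y_n$ is one such choice. If $g(y_n)\le0$, put $L_n=E$. Define also

$$G_n=\{z\in E:\langle F_n,z-y_n\rangle\ge-\varepsilon_n\}.$$

Then $\Omega\subset L_n$, and $\Omega\subset\Omega_n\subset G_n$ by (3.1).

Fix integers $m_n$ with $1\le m_n\le n$ and $m_{n+1}\le m_n+1$. They measure the memory, and the last inequality says that a discarded half-space is not restored. We require

$$\Omega\subset\Omega_n\subset L_{n-1}\cap G_{n-1}\cap\cdots\cap G_{n-m_n},\qquad n\ge1. \tag{4.3}$$

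One may take $\Omega_0=E$ and let $\Omega_n$ be the right side, an intersection of at most $m_n+1$ half-spaces. Kelley's rule $\Omega_{n+1}=\Omega_n\cap L_n$ satisfies (4.3) with $m_n=n$.

**Theorem 4.2.** *Assume $(\mathrm H_1)$, $(\mathrm H_3)$, (4.1), and $r_{n+1}-r_n\to0$. Let Algorithm 3.1 be run with (4.2) and (4.3), with or without pauses. Suppose that one of the following holds:*

(a) $\sup_nm_n=\infty$;

(b) *$A=0$ and $T=\partial\varphi$ for a proper convex lower semicontinuous function $\varphi$, with $\{m_n\}$ arbitrary, for instance $m_n\equiv1$.*

*Then $\{x_n\}$ converges strongly to $Q_{S^*}x_0$. In case (b), $S^*$ is the set of minimizers of $\varphi$ on $\Omega$.*

*Proof.* By Lemma 4.1 and Theorem 3.4, it suffices to prove $\liminf\eta_n=0$. Suppose that this fails. We first draw three consequences.

First, only finitely many indices are accurate. By (3.5), the bounded sequence $\{f_n\}$ is eventually nondecreasing, and therefore

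$$x_{n+1}-x_n\to0. \tag{4.4}$$

Second, since $\{y_n\}$ is bounded, there is $\alpha>0$ with $g(y_n)\ge\alpha$ for large $n$. Let $\beta>0$ bound $g$ on the closed unit balls centered at the points $y_n$. As $\ell_n\le g$ and $\ell_n(y_n)\ge\alpha/2$, the linear part of $\ell_n$ has norm at most $\beta$. Since $\ell_n(y_{n+1})\le0$,

$$\|y_{n+1}-y_n\|\ge t_0:=\alpha/(2\beta)\quad\text{for large }n. \tag{4.5}$$

Third, $\{v_n\}$ and $\{F_n\}$ are bounded. Indeed, $\{F_n-v_n\}$ is bounded. For $u\in Tp$ and $z\in\Omega$, monotonicity and (3.1) give

$$\langle v_n,p-z\rangle\le\langle u,p-y_n\rangle+\langle v_n-F_n,y_n-z\rangle+\varepsilon_n.$$

Hence $\sup_n\langle v_n,d\rangle<\infty$ for every $d\in D(T)-\Omega$. By $(\mathrm H_1)$ this set is a neighborhood of zero, so the uniform boundedness principle applies.

Let $M>0$ bound all $\|y_n\|$ and $\|F_n\|$, and put $\sigma(t)=\sigma_M(t)/\sup_nr_n$.

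*Case (a).* Put $t_1=\sigma(t_0)/(2M)$ and $t_2=\sigma(t_1)/(2M)$. Let $N$ be given by Lemma 2.4 for $M$ and $t_2$.

There are arbitrarily large $s$ with $m_{s+N}\ge N$. For such $s$, the inequality $m_{n+1}\le m_n+1$ gives $m_j\ge j-s$ for $s<j\le s+N$. Hence $y_j\in G_i$ whenever $s<i\le j\le s+N$. For $s<i<j\le k\le s+N$, it follows that

$$\begin{aligned}
\langle F_j,y_k-y_i\rangle&=\langle F_j,y_k-y_j\rangle+\langle F_i,y_j-y_i\rangle+\langle F_j-F_i,y_j-y_i\rangle\\
&\ge\langle F_j-F_i,y_j-y_i\rangle-\varepsilon_i-\varepsilon_j.
\end{aligned}$$

Moreover, $F_j-F_i=v_j-v_i+r_j^{-1}(Ky_j-Ky_i)+d_{ij}$, where

$$d_{ij}=\Big(\frac1{r_j}-\frac1{r_i}\Big)(Ky_i-Kx_i)+\frac{Kx_i-Kx_j}{r_j}+\frac{e_j}{r_j}-\frac{e_i}{r_i}.$$

Since $N$ is fixed, (1.2), (4.4), and $r_{n+1}-r_n\to0$ imply that $d_{ij}\to0$ as $s\to\infty$, uniformly in these $i,j$. By the monotonicity of $T$ and $A$, we can fix $s$ so large that (4.5) holds for $n>s$ and

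$$\langle F_j,y_k-y_i\rangle\ge\frac1{r_j}\langle Jy_j-Jy_i,y_j-y_i\rangle-\frac12\min\{\sigma(t_0),\sigma(t_1)\} \tag{4.6}$$

for all $s<i<j\le k\le s+N$.

Take $j=i+1$ in (4.6). By (4.5) and (2.3), $M\|y_k-y_i\|\ge\sigma(t_0)/2$. Thus the points $y_{s+1},\dots,y_{s+N}$ are pairwise at least $t_1$ apart. A second application of (4.6) gives

$$\langle F_j,y_k-y_i\rangle\ge\sigma(t_1)/2\qquad(s<i<j\le k\le s+N).$$

Taking convex combinations, we see that $\operatorname{co}\{y_{s+1},\dots,y_{j-1}\}$ and $\operatorname{co}\{y_j,\dots,y_{s+N}\}$ are at least $t_2$ apart for every $s+2\le j\le s+N$. This contradicts Lemma 2.4.

*Case (b).* Let $V_n=\varphi(y_n)+\phi(y_n,x_n)/(2r_n)$. This sequence is bounded above, because $\varphi(y_n)\le\varphi(x^*)+\langle v_n,y_n-x^*\rangle$. By (4.4) and $r_{n+1}-r_n\to0$,

$$V_{n+1}=\varphi(y_{n+1})+\frac{\phi(y_{n+1},x_n)}{2r_n}+o(1).$$

The subgradient inequality at $y_n$, identity (2.1), the inclusion $y_{n+1}\in G_n$, and (4.5) now give

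$$V_{n+1}-V_n\ge\langle F_n,y_{n+1}-y_n\rangle+\frac{\phi(y_{n+1},y_n)}{2r_n}-o(1)\ge\frac{\sigma(t_0)}2-o(1).$$

So $V_n\to\infty$, a contradiction.

Finally, $\partial\varphi+N_\Omega$ is maximal monotone by $(\mathrm H_1)$. It therefore equals the subdifferential of the sum of $\varphi$ and the indicator function of $\Omega$, which identifies $S^*$. □

For general monotone operators, condition (a) cannot be weakened for this algorithm.

**Theorem 4.3.** *Suppose that $m=\sup_nm_n<\infty$. In the Euclidean space $\mathbb R^{2m+1}$ there is a solvable problem with the following properties. The operator $T$ is affine and monotone, and $g$ is a maximum of finitely many affine functions with $g(x_0)<0$. Yet a run of Algorithm 3.1 with (4.2), (4.3), exact subproblems, subgradient cuts, and no pauses satisfies $x_n=x_0\notin S^*$ for all $n$.*

*Proof.* Let $N=2m+1$, index the standard basis $\{b_i\}$ modulo $N$, and put $\mathbf 1=\sum_ib_i$. Let $\kappa_1=2$, and $\kappa_s=1$ for $2\le s\le m$. Define a skew-symmetric matrix $R$ by

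$$\langle Rb_i,b_i\rangle=0,\qquad\langle Rb_i,b_{i\pm s}\rangle=\pm\kappa_s\quad(1\le s\le m).$$

Then $R\mathbf 1=0$. Put $B=I+R$ and

$$x_0=2\cdot\mathbf 1,\qquad Tz=Rz+x_0,\qquad g_i(z)=4N\big(1-\langle Bb_i,z\rangle\big),\qquad g=\max_ig_i.$$

Since $g_i(\mathbf 1)=0$ for all $i$ and $T\mathbf 1=2\sum_iBb_i$, the point $\mathbf 1$ is a solution. Since $g(x_0)=-4N<0$ and $Tx_0=x_0\ne0$, the point $x_0$ is not a solution. For $1\le s\le m$,

$$g_n(b_n)=0,\qquad g_{n-s}(b_n)=4N(1-\kappa_s)\le0,\qquad g_{n+s}(b_n)=4N(1+\kappa_s). \tag{4.7}$$

Take $A=0$, $r_n=1$, $e_n=0$, $\varepsilon_n=0$, and $\psi(t)=t$. Let $\Omega_0=E$, and let $\Omega_n$ be the right side of (4.3). We show by induction that $x_n=x_0$ and $\lambda_n=\mu_n=1$. As long as this holds, (3.1) is the variational inequality for the strongly monotone map $B$ on $\Omega_n$, so it has a unique solution.

Initially $y_0=0$, $G_0=E$, and $g(y_0)=4N$, and we take the subgradient cut $\ell_0=g_1$. At a step $n\ge1$, the set $\Omega_n$ is inductively defined by $g_n\le0$ and some of the inequalities $g_{n-s}\le0$ with $1\le s\le m$. By (4.7),

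$$b_n\in\Omega_n\subset\{g_n\le0\}=\{z:\langle Bb_n,z-b_n\rangle\ge0\}.$$

Hence $y_n=b_n$ and $G_n=\{g_n\le0\}$. Again by (4.7), $g(y_n)=12N$, and the subgradient cut is $\ell_n=g_{n+1}$.

At every step, skew-symmetry and $Rx_0=0$ give

$$\langle v_n,x_0-y_n\rangle=\langle x_0,x_0-y_n\rangle\le4N\le\eta_n.$$

Thus $n$ is not accurate, $\mu_{n+1}=1$, and $(x_0,1)\in H_n\cap W_n$. Therefore $(x_{n+1},\lambda_{n+1})=(x_0,1)$, which completes the induction. □
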